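# Tuning Strategyproof Learning: Perfect Frames Exist, but Finding Them Is PPA-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Licchavi is a global and personalized learning algorithm whose global model is strategyproof when the users' losses separate along its coordinate axes. For general losses, its authors proposed to rotate each user's axes onto the eigenvectors of the other users' Hessian. These Hessians themselves depend on the rotations, and computing consistent rotations was left open. We settle this problem. Exactly consistent rotations always exist, but finding them is PPA-complete, even up to a constant error, and even for ridge regression with at most two data points per user. The same holds for actual incentives. Every population admits axes in which the gain from lying vanishes as the number of users grows, yet finding axes that bring this gain below a fixed constant is PPA-complete.

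## 1 Introduction

A model trained on user-generated data is only as reliable as its users' willingness to tell the truth. Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] designed Licchavi with this in mind. Their algorithm ties each user's model to a global model through a coordinate-wise penalty, so that a user pulls with at most a unit force along each axis.

The choice of axes matters. Suppose that the Hessian of the other users' loss is not diagonal. A pull along one axis then also moves the global model along the others, and a user profits from correcting for this drift. In a quadratic approximation, [FGHS21] bounds this profit by the *crookedness* of the Hessian. Crookedness can be arbitrarily large, but it vanishes in an eigenbasis.

The remedy proposed in [FGHS21, Section 3.8] is therefore to *tune* Licchavi: each user receives an orthonormal frame that diagonalizes the Hessian they face. This prescription is circular, because changing one user's frame changes the Hessians faced by the others. Computing such frames efficiently, even approximately, was posed there as an open problem. Their existence was not established either.

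**Contributions.** We first prove that an exact tuning exists for all datasets, in every dimension (Theorem 1).

Our main result is that no polynomial-time algorithm finds one, unless all of PPA is solvable in polynomial time. More precisely, tuning up to a small constant error is PPA-complete (Theorem 2). The class PPA contains the computation of Nash equilibria [Pap94] and, under randomized reductions, integer factoring [Jeř16]. The hard instances are ridge regressions with one or two data points per user.

Finally, we show that neither result is an artifact of the quadratic approximation. For any population, one common frame makes the true multiplicative gain from lying tend to 1. Finding a frame whose limiting gain is at most $1+\alpha_0$, for a constant $\alpha_0>0$, is PPA-complete (Theorem 3). Rotations can thus improve the crookedness guarantee all the way to zero, but not efficiently.

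**Related work.** Strategyproof regression is studied in [DFP10, CPPS18, HPM+26], for other mechanisms and utilities. The closest work, besides [FGHS21], is [EFGH23]. It proposes to skew the geometric median to reduce manipulation, and observes that a good skewing is difficult to identify because the median moves with it. We know of no earlier existence or hardness theorem for tuning. Eigenvalue problems whose matrix depends on the eigenvectors also arise in numerical analysis, where [CZBL18] obtains solutions under an eigenvalue gap. We assume no gap.

Our existence proof uses a classical method: deform the problem to one with a single nondegenerate orbit of solutions, and count modulo 2. See [HMS00] for this method on rotations modulo the symmetries of a cube, and [Mus26] for related numerical continuation. Membership in PPA uses simplicial homotopies [Eav72].

Natural PPA-complete problems first appeared in fair division [FG18], where hardness for a constant error is also known [DFHM22a]. That fixed points on a Möbius band capture PPA is due to [DEF+21]. We prove the variant we need from scratch, with a two-register encoding in the style of [Rub18]. The purification of Boolean wires, and the evaluation of a circuit on purified copies, are taken from [DFHM22b]. Our new ingredient is that "choose an eigenbasis" acts as a Möbius gate, and that regression data can wire such gates together at constant precision.

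**Structure of the paper.** Section 2 recalls Licchavi. Section 3 presents our results on tuning, and Section 4 those on incentives. Section 5 concludes. Full proofs are in the Appendix.

## 2 Licchavi with frames

There are $N\ge2$ users. User $m$ reports a dataset $\mathcal D_m$, which defines a strongly convex $C^2$ loss $\mathcal L_m$ on $\mathbb R^d$. A *frame* is an orthogonal matrix, whose rows we call its axes. Given frames $Q_1,\dots,Q_N$, Licchavi minimizes
$$\sum_m \mathcal L_m(\theta_m)+\sum_m \mathrm{Hb}_{\delta_m}\big(Q_m(\rho-\theta_m)\big),\qquad \mathrm{Hb}_\delta(\zeta)=\sum_i\sqrt{\delta^2+\zeta_i^2},$$
over the global model $\rho$ and the local models $\theta_m$. Here $\delta_m=\delta_c/\sqrt{1+|\mathcal D_m|}$ for a fixed rational $\delta_c>0$. We set the weight of the penalty to 1, since other weights amount to rescaling the losses. Unmarked norms are Euclidean or operator norms.

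The *reduced loss* of a user is $\mathcal R(\rho|Q)=\min_\theta \mathcal L(\theta)+\mathrm{Hb}_\delta(Q(\rho-\theta))$. The global model minimizes the sum of the reduced losses.

**Lemma 1.** *Let $\theta$ attain this minimum, and let $z=\rho-\theta$ and $\zeta=Qz$. Then*
$$f:=\nabla\mathcal R=\nabla\mathcal L(\theta)=Q^T\Big(\frac{\zeta_i}{\sqrt{\delta^2+\zeta_i^2}}\Big)_i,\qquad \nabla^2\mathcal R=\big(\nabla^2\mathcal L(\theta)^{-1}+C\big)^{-1},$$
*where $C=Q^T\mathrm{diag}\big((\delta^2+\zeta_i^2)^{3/2}/\delta^2\big)Q$. Both derivatives are continuous in $(\rho,Q)$. Moreover, $\|Qf\|_\infty<1$ and $0\prec\nabla^2\mathcal R\preceq I/\delta$, and $\mathcal R(\rho|Q)-\|Q\rho\|_1$ is bounded below.*

*Proof.* The gradient formula follows from stationarity in $\theta$. By the implicit function theorem, $\mathrm df=\nabla^2\mathcal L\,\mathrm d\theta=C^{-1}\mathrm dz$. Since $\mathrm d\rho=\mathrm d\theta+\mathrm dz$, this gives the Hessian. Finally, $\mathcal R-\|Q\rho\|_1\ge\min_\theta(\mathcal L(\theta)-\sqrt d\|\theta\|)$. ∎

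## 3 Tuning

### 3.1 What is a tuning?

Let $\rho^{-n}$ be the global model learned, with the given frames, when user $n$ is left out. The Hessian faced by user $n$ is
$$H_n(\vec Q)=\sum_{m\ne n}\nabla^2\mathcal R_m(\rho^{-n}|Q_m).$$
We measure how far a frame is from an eigenbasis of $H\succ0$ by
$$\mathrm{Tilt}(Q,H)=\max_{q\text{ axis of }Q}\frac{\|Hq-(q^THq)q\|}{q^THq}=\max_{q}\ \tan\angle(q,Hq).$$

**Definition 1.** The frames $\vec Q$ form an *$\varepsilon$-tuning* if $\mathrm{Tilt}(Q_n,H_n(\vec Q))\le\varepsilon$ for every user $n$.

For computational statements, the losses are those of ridge regression:
$$\mathcal L_m(\theta)=\frac12\sum_{(a,y)\in\mathcal D_m}(a^T\theta-y)^2+\frac\mu2\|\theta\|^2.$$
The data and $\mu>0$ are rational inputs written in binary. The output consists of rational orthogonal matrices.

Recall that PPA consists of the search problems that reduce in polynomial time to the following one [Pap94]. Given a succinctly described graph of maximum degree 2 and one of its leaves, find another leaf.

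### 3.2 Main results

**Theorem 1.** *Every family of datasets admits a $0$-tuning.*

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, finding an $\varepsilon$-tuning is PPA-complete. Hardness holds even if each user has at most two data points. Membership holds even if $\varepsilon$ is an input written in binary.*

Evaluating the definition of crookedness in [FGHS21] at the canonical basis vectors gives $1+\mathrm{Crooked}(QHQ^T)\ge\sqrt{1+\mathrm{Tilt}(Q,H)^2}$. It is therefore also PPA-hard to bring every user's crookedness below a small constant.

### 3.3 Self-consistent frames

Let $B_d$ be the group of signed permutation matrices. It acts on frames by permuting and flipping the axes, and this leaves the penalty unchanged.

**Lemma 2.** *Let $H_1,\dots,H_J$ be continuous $B_d^J$-invariant maps from $O(d)^J$ to symmetric matrices. Then there is $\vec Q$ such that $Q_nH_n(\vec Q)Q_n^T$ is diagonal for every $n$.*

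*Sketch of proof.* A generic symmetric matrix has exactly one eigenbasis up to $B_d$. The parity of this count survives deformation. See Appendix A. ∎

By Lemma 1, $\rho^{-n}$ exists, is unique and is continuous in $\vec Q$. Lemma 2 thus yields Theorem 1. Following the deformation on a fine grid yields membership in PPA (Appendix A.2).

### 3.4 Dial networks

Up to $B_2$, a planar frame is a point $x$ of the circle $\mathbb T=\mathbb R/\mathbb Z$. Identifying $\mathbb R^2$ with $\mathbb C$, its axes are $e^{\mathrm i\pi x/2}$ and $\mathrm ie^{\mathrm i\pi x/2}$. The traceless part of a symmetric $2\times2$ matrix is a complex number $g$, and the frame diagonalizes the matrix exactly when $\mathrm{Im}(ge^{-\mathrm i\pi x})=0$. This expression changes sign when $x$ goes once around $\mathbb T$, which is the source of the hardness.

**Definition 2.** Fix a finite *library* of continuous maps $\mathbb T^2\to\mathbb C$. A *dial network* has $k$ dials. Each dial $j$ has a rule $g_j$ from the library and two inputs $j',j''\ne j$, possibly equal. A *solution* is a point $x\in\mathbb T^k$ such that
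$$\big|\mathrm{Im}\big(g_j(x_{j'},x_{j''})\,e^{-\mathrm i\pi x_j}\big)\big|\le 1/100\qquad\text{for all } j.$$

**Lemma 3.** *For some library, solving dial networks is PPA-hard.*

*Sketch of proof.* All dials but one carry Boolean wires. The last one moves around a Möbius band. We embed an undirected graph in a grid over this band, and the twist spares us from orienting its edges. See Appendix B. ∎

**Lemma 4.** *For every library, there is $\varepsilon_0>0$ such that solving dial networks reduces to finding an $\varepsilon_0$-tuning, with at most two data points per user.*

*Sketch of proof.* Each dial receives its own plane. *Anchor* users give these planes very different curvatures, which forces all frames to be nearly block diagonal. The position of a dial is the frame of one *reader* user in that plane. The reader's force depends injectively on this frame, and so records it in the global model. *Switch* users are saturated or not, depending on the recorded values, and only unsaturated switches add curvature. Together they write $g_j$ into the Hessian of plane $j$. See Appendix C. ∎

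Lemmas 3 and 4 give the hardness in Theorem 2.

## 4 Asymptotic strategyproofness

A *population* is a distribution over datasets with $\mathbb E\sqrt{|\mathcal D|}<\infty$, the loss being measurable in the dataset. We draw $N$ datasets independently from it, and give all users the same frame $Q$.

As in [FGHS21], one more user, who is strategic, reports a model $\theta$ and obtains
$$\rho(\theta)=\arg\min_\rho\ \|Q(\rho-\theta)\|_1+\sum_{m\le N}\mathcal R_m(\rho|Q).$$
With $\theta^\dagger$ the preferred model and $\theta^\spadesuit$ a lie, the gain from lying is
$$\mathrm{Gain}_N(Q)=\sup_{\theta^\dagger,\theta^\spadesuit}\frac{\|\rho(\theta^\dagger)-\theta^\dagger\|}{\|\rho(\theta^\spadesuit)-\theta^\dagger\|},\qquad\text{where }0/0=1.$$

**Definition 3.** The frame $Q$ is *asymptotically $\alpha$-strategyproof* if $\limsup_N\mathrm{Gain}_N(Q)\le1+\alpha$ almost surely.

Like the definition in [EFGH23], this one is uniform in $\theta^\dagger$ and allows no additive error on distances.

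**Theorem 3.** *Every population has an asymptotically $0$-strategyproof frame. However, there is a constant $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, the following problem is PPA-complete: given a list of ridge regression datasets, find an asymptotically $\alpha$-strategyproof frame for the uniform distribution on the list.*

Let $\rho^\infty(Q)$ minimize $\mathbb E[\mathcal R(\rho|Q)-\mathcal R(0|Q)]$, and let $H_\infty(Q)=\mathbb E\,\nabla^2\mathcal R(\rho^\infty(Q)|Q)$. The next lemma links incentives to tuning.

**Lemma 5.** *The map $H_\infty$ is well defined, continuous and positive definite. Let $\varepsilon=\mathrm{Tilt}(Q,H_\infty(Q))$. Almost surely, $\liminf_N\mathrm{Gain}_N(Q)\ge\sqrt{1+\varepsilon^2}$. If $d\varepsilon^2<1$, then also $\limsup_N\mathrm{Gain}_N(Q)\le(1-d\varepsilon^2)^{-1/2}$.*

*Sketch of proof.* The achievable set shrinks to $\rho^\infty$. Averaging the Hessian between the honest and the manipulated outcome turns the optimality conditions into exact linear inequalities. Appendix D gives the details and derives Theorem 3. ∎

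## 5 Conclusion

Rotating Licchavi's axes can remove the asymptotic incentive to bias the global model, for every population. The obstacle is computational, and PPA captures it exactly.

Our constants $\varepsilon_0$ and $\alpha_0$ are small, and our hard instances have growing dimension and exponentially ill-conditioned Hessians. The complexity of constant-error tuning for well-conditioned instances remains open. Note also that the frame of Theorem 3 depends on the population only. Frames recomputed from the reports could offer a further means of manipulation, which we have not studied.

# Appendix

## A Existence and membership in PPA

### A.1 Proof of Lemma 2

Let $B_d$ act on pairs $(Q,\xi)\in O(d)\times\mathbb R^d$, permuting the entries of $\xi$ along with the axes of $Q$. The action is free. The quotient $\mathcal M$ is thus a manifold without boundary, of the same dimension as the space $\mathrm{Sym}_d$ of symmetric matrices.

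The map $(Q,\xi)\mapsto Q^T\mathrm{diag}(\xi)Q$ is well defined and proper on $\mathcal M$. A matrix with distinct eigenvalues has exactly one preimage. The differential there is invertible: in the eigenbasis, it sends a skew-symmetric $\Omega$ and a vector $\dot\xi$ to the matrix with diagonal $\dot\xi$ and off-diagonal entries $(\xi_i-\xi_j)\Omega_{ij}$.

Hence the product map $\Phi:\mathcal M^J\to\mathrm{Sym}_d^J$ has degree 1 modulo 2. The map $H=(H_n)_n$ is bounded, so $\Phi-tH$ is a proper homotopy for $t\in[0,1]$. Thus $\Phi-H$ also has degree 1 modulo 2, and it takes the value 0. ∎

### A.2 Membership in PPA

We treat together the tuning problem, with $J=N$, and the problem of finding $Q$ with $\mathrm{Tilt}(Q,H_\infty(Q))\le\varepsilon$ for a finite list, with $J=1$. Below, "poly" is a polynomial in the input size.

**Regularity.** Comparing with the value at 0 confines the minimizers of the Licchavi loss to a ball of radius $2^{\rm poly}$. On such a ball, the loss is $2^{-\rm poly}$-strongly convex in the models. Its derivatives of order at most 3 in the models and frames are at most $2^{\rm poly}$. The minimizers are therefore $2^{\rm poly}$-Lipschitz in the frames, and the ellipsoid method computes them to any polynomial number of bits.

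By Lemma 1, both properties pass to $H_n$, and $2^{-\rm poly}I\preceq H_n\preceq2^{\rm poly}I$. Extend $H_n$ to tuples $X$ of square matrices with all $\|X_m^TX_m-I\|_F\le1/2$ by taking polar factors, and by 0 elsewhere.

**The homotopy.** Let $S_0=\mathrm{diag}(1,\dots,d)$ and $D=Jd(d+1)$. For $y=(X_n,\xi_n)_n\in\mathbb R^D$ and $t\in[0,1]$, define
$$F_t(y)=\Big(X_n^TX_n-I,\ \ X_n^T\mathrm{diag}(\xi_n)X_n-(1-t)S_0-tH_n(X)\Big)_n\in\mathrm{Sym}_d^{2J}\cong\mathbb R^D.$$
This map is invariant under $G=B_d^J$, which acts by signed permutations of the coordinates of $y$.

Triangulate $\mathbb R^D\times[0,1]$ by the barycentric subdivision of the cubical grid of mesh $h$. Here $h$ is a sufficiently small power of 2, with polynomially many bits. This triangulation is $G$-invariant.

At each vertex, take a rational $h$-approximation of $F$, exact when $t=0$. We make these values $G$-invariant by first normalizing the signs and the order of the rows. Let $\tilde F$ be their piecewise affine interpolation.

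**The start.** Let $y_0=(I,(1,\dots,d))_n$. Since the eigenvalues of $S_0$ are 1 apart, every $y$ with $\|F_0(y)\|$ below some $1/\mathrm{poly}$ lies within $\mathrm{poly}\cdot\|F_0(y)\|$ of the orbit $Gy_0$.

As in A.1, the Jacobian $Y$ of $F_0$ at $y_0$ is invertible, with $\|Y^{-1}\|\le\mathrm{poly}$. The Jacobians of the affine pieces of $\tilde F_0$ have difference quotients of $F_0$ as their columns. On a ball of radius $1/\mathrm{poly}$ around $y_0$, they are thus within $1/(2\|Y^{-1}\|)$ of $Y$. So $\tilde F_0$ is injective on that ball.

Pick a $D$-simplex $\sigma_0\ni y_0$ at level $t=0$, and let $c_0$ be the image of its barycenter. Then $\|c_0\|\le\mathrm{poly}\cdot h$, and $\tilde F_0^{-1}(c_0)$ is exactly the orbit of this barycenter.

**The graph.** Call a $D$-simplex a *door* if its image contains $c_0+(\eta,\eta^2,\dots,\eta^D)$ for all small $\eta>0$. This is the standard lexicographic rule [Eav72]. It can be tested in polynomial time, and each $(D+1)$-simplex has zero or two doors.

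On a door, the first components of $\tilde F$ force each $X_n$ to be nearly orthogonal. The second components then force $\|\xi_n\|\le2^{\rm poly}$. Doors thus have descriptions of polynomial size, and each nontrivial element of $G$ moves them by at least 1.

Take the $G$-orbits of doors as vertices, and join the two doors of each $(D+1)$-simplex. Degrees are at most 2, and neighbors are computable in polynomial time. The leaves are the orbits of doors at levels 0 and 1, and the only one at level 0 is $G\sigma_0$.

Any other leaf gives a point with $\|F_1(y)\|\le2^{\rm poly}h$, where the exponent does not depend on $h$. We round each $X_n$ to a rational orthogonal matrix, by rounding the normal vectors in a Householder factorization. As $H_n\succeq2^{-\rm poly}I$, all tilts are at most $\varepsilon$ for $h$ small enough. ∎

## B Hardness of dial networks

We reduce from the PPA-complete problem Lonely [BCE+98], in the following form. We are given a polynomial-time involution $\pi_+$ of the nonzero bit strings of some length, and must find a fixed point. Let $\pi_-$ flip the last bit, except that it fixes $u_0=0\cdots01$. Extend both maps by $\pi_\pm(0)=0$.

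### B.1 A twisted grid

A *twisted grid* is a circuit that assigns to each point $(X,y)\in\mathbb Z\times\{0,\dots,15\}^m$ a sign $\sigma\in\{\pm1\}$ and a command $\Gamma\in\{0,1\}^m$. We require that the shift $X\mapsto X+12$ flips $\sigma$ and preserves $\Gamma$.

A *solution* is a set $Z$ of points, of $\ell_\infty$-diameter at most 1, such that:

1. $\sigma$ is not constant on $Z$;
2. whenever $\Gamma_j$ is constant on $Z$, we have $y_j=15\,\Gamma_j$ on $Z$.

**Lemma 6.** *Lonely reduces to solving twisted grids.*

*Proof.* One coordinate of $y$, shifted by $-9$, is the *height* $h\in\{-9,\dots,6\}$. The others form two *registers*, with one coordinate per bit. Rounding the registers at $7.5$ gives two strings $u$ and $e$.

A register is *clean* if all its coordinates are 0 or 15. We repeatedly use two facts about a solution $Z$:

- A register that is clean at one point of $Z$ has the same string throughout $Z$.
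- A register whose command is constant on $Z$ is clean and equal to that command throughout $Z$.

Write $\pi=\pi_+$ if $h\ge0$, and $\pi=\pi_-$ otherwise. Let $\mathrm{edge}(u)=\min(u,\pi u)$. Let $\mathrm{port}(u)$ be 0 if $u\le\pi u$, and 1 otherwise.

Modulo 12, let $P_0=\{-1,0\}$ and $P_1=\{3,4\}$. Let $\mathrm{end}(e,X)$ be $e$ for $X\in[-4,1]$ and $\pi e$ for $X\in[2,7]$, again modulo 12.

Define four sign patterns:
$$\chi(X)=(-1)^{\lfloor X/4\rfloor},\quad\chi_0(X)=(-1)^{\lfloor X/12\rfloor},\quad\chi_1(X)=-\chi_0(X-4),\quad\chi_2(X)=-\chi_0(X+4).$$
All four flip under $X\mapsto X+12$. For $i\in\{0,1\}$, the pattern $\chi_i$ changes sign only inside $P_i$, and it equals $\chi$ within distance 1 of $P_i$. On $[-2,5]$, we have $\chi_2=-1$, while $\chi=+1$ exactly on $[0,3]$.

The sign and the register commands are given by the following table. There is one exception: we set $\sigma=\chi_0(X)$ whenever $h\le-3$ and $e=u_0$.

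| Heights | Sign $\sigma$ | Commands for $(u,e)$ |
|---|---|---|
| $-2\le h\le2$ | $\chi_{\mathrm{port}(u)}(X)$ | $(u,\mathrm{edge}(u))$ |
| $h=\pm3,\pm4$ | $\chi(X)$ | $(\mathrm{end}(e,X),e)$ |
| $h=\pm5,\pm6$ | $\chi_2(X)$ | $(\mathrm{end}(e,X),e)$ |
| $h\le-7$ | $\chi_0(X)$ | $(u_0,u_0)$ |

The height command is 1 exactly at the *marked* points, which are of five types:

- **(V)** $|h|\le1$, and the register $u$ is clean and nonzero.
- **(P)** $|h|\in\{2,3\}$, both registers are clean, $u\neq0$, $e=\mathrm{edge}(u)$, and $X\in P_{\mathrm{port}(u)}$.
- **(E)** $|h|\in\{4,5\}$, the register $e$ is clean, $e<\pi e$, and $X\in[-1,4]$ modulo 12.
- **(S)** $-8\le h\le-4$, both registers are clean, $u=e=u_0$, and $X\in P_0$.
- **(F)** $h=-9$.

All points of height $-9$ are marked, and none of height 6 is. By condition 2, a solution $Z$ thus contains both a marked and an unmarked point.

Suppose that no point of $Z$ has a nonzero $u$ fixed by $\pi_+$. Starting from a marked point of $Z$, we show that all of $Z$ is marked, which is a contradiction.

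*Case 1: some point has $|h|\le1$.* The marked point has type (V) or (P). So $u$ is constant and nonzero on $Z$. Its command is then constant, so it is clean on $Z$. Points with $|h|\le1$ therefore have type (V).

If some point has $|h|=2$, then $\pi$ is constant on $Z$, so $e$ is clean and equals $\mathrm{edge}(u)$. Condition 1 forces $X\in P_{\mathrm{port}(u)}$ on $Z$. Points with $|h|=2$ thus have type (P).

*Case 2: all points have $|h|\in\{2,3\}$.* The marked point has type (P). So $u$ and $e$ are constant, and $X$ stays within 1 of $P_i$, where $i=\mathrm{port}(u)$. The commands equal $(u,e)$ on $Z$, so both registers are clean. Moreover $\sigma=\chi_i$ on $Z$, which forces $X\in P_i$. All points have type (P).

*Case 3: some point has $h\le-7$.* If $Z$ meets the height $-6$, the marked point has type (S), so $e=u_0$ on $Z$. In any event, the commands are $(u_0,u_0)$ and $\sigma=\chi_0$ on $Z$. All points have type (S) or (F).

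*Case 4: all points have $3\le|h|\le6$.* The marked point has type (P), (E) or (S). So $e$ is constant and clean on $Z$, with $0\ne e\le\pi e$.

Assume first that $e=\pi e$. The marked point then has $u=e$. By our supposition, $\pi=\pi_-$ and $e=u_0$. The commands are $(u_0,u_0)$ and $\sigma=\chi_0$, so all points have type (P) or (S).

Assume now that $e<\pi e$. After a shift by a multiple of 12, we have $X\in[-2,5]$ on $Z$. Some point has $\sigma=+1$, hence $|h|\le4$ and $X\in[0,3]$. So all points have $|h|\le5$ and $X\in[-1,4]$, and those with $|h|\ge4$ have type (E).

If some point has $|h|=3$, then $\sigma=\chi$ on $Z$, so $X$ ranges over a single $P_i$. Then $u$ is clean and equals $\mathrm{end}(e,X)$, which is nonzero and has port $i$ and edge $e$. Points with $|h|=3$ thus have type (P). ∎

### B.2 Proof of Lemma 3

**Gates.** Write $|x|$ for the distance from $x\in\mathbb T$ to 0. A rule $e^{\mathrm i\pi\psi/2}$, with $\psi$ real-valued, forces $|x_j-\psi/2|\le1/200$.

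View such a dial as a wire. Its value is 0 if $|x_j|\le0.01$, is 1 if $|x_j|\ge0.49$, and is $\bot$ otherwise. The values 0 and 1 are called *pure*.

Let $\varphi_{a,b}(x)$ be 0 for $|x|\le a$, be 1 for $|x|\ge b$, and be affine in $|x|$ in between. Put $\varphi=\varphi_{0.1,0.4}$. The choices
$$\psi=1-\varphi(x'),\qquad \psi=\min(\varphi(x'),\varphi(x'')),\qquad \psi=\max(\varphi(x'),\varphi(x''))$$
give NOT, AND and OR gates that are correct on pure inputs. Moreover, one input 0 forces an AND to 0, and one input 1 forces an OR to 1. By induction over its gates, a monotone majority circuit outputs $b$ whenever more than half of its inputs have the pure value $b$.

The two wires $\psi=\varphi_{0.1,0.2}(x')$ and $\psi=\varphi_{0.3,0.4}(x')$ both copy a pure input, and at least one of them is always pure. A binary tree of such pairs *purifies* a wire into any number of copies. At most one copy is $\bot$, and all copies equal the wire if it is pure.

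**The network.** One special dial $x_0$ is read by six position wires, with $\psi=\varphi_{0.24,0.26}(x_0-l/12)$ for $l=0,\dots,5$. Each multiple of $1/12$ is the center of a transition of exactly one of them. The twelve arcs $[X/12,(X+1)/12]$ thus get distinct codes. Every Boolean completion of the six values is the code of an integer $X$ with
$$\big|x_0-(X+\tfrac12)/12\big|\le\tfrac1{24}+\tfrac1{100},\tag{1}$$
where we have fixed a lift of $x_0$ to $\mathbb R$.

Each coordinate $y_j$ has a command wire, purified into 15 copies whose sum represents $y_j$. With the position wires, this makes $m'=15m+6$ *state wires*.

Purify each state wire into $2m'+1$ copies. On each of the $2m'+1$ resulting strings, run a Boolean circuit that computes $\Gamma(X,y)$ and the signs of the real and imaginary parts of
$$w(X,y)=\sigma(X,y)\,\mathrm i\,e^{\mathrm i\pi(X+1/2)/12}.$$
Note that $w$ only depends on $X$ modulo 12.

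Take the majority of each output over the strings. The majorities for $\Gamma$ are the command wires. The other two, $x_{\rm re}$ and $x_{\rm im}$, with value 1 standing for a positive sign, are the inputs of dial $x_0$. Its rule is
$$g_0=(2\varphi(x_{\rm re})-1)+\mathrm i\,(2\varphi(x_{\rm im})-1).$$
The network has polynomial size, and the library does not depend on the instance.

**Decoding.** In a solution, at least $m'+1$ strings are entirely pure. Let $Z$ be the set of points they encode, with $X$ as in (1). These strings agree with every pure state wire, so $Z$ has diameter at most 1. If $\Gamma_j$ is constant on $Z$, its command wire has that pure value, which gives condition 2.

Suppose that $\sigma$ is constant on $Z$, and let $w^*=\sigma\,\mathrm i\,e^{\mathrm i\pi x_0}$. By (1), $|w-w^*|<0.2$ on $Z$. So whenever a coordinate of $w^*$ exceeds $0.2$ in absolute value, its sign is the corresponding coordinate of $g_0$. One coordinate of $w^*$ exceeds $0.7$ in absolute value. Hence
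$$|\mathrm{Im}(g_0e^{-\mathrm i\pi x_0})|=|\langle g_0,w^*\rangle|\ge0.7-0.2,$$
which violates the constraint of dial $x_0$. Thus $Z$ solves the twisted grid, and Lemma 6 concludes. ∎

## C From dial networks to datasets

We now prove Lemma 4.

### C.1 Approximating the rules

Let $\square_x\subset\mathbb R^2$ be the unit $\ell_\infty$-ball in the planar frame $x$. Let $p(x)$ be the Euclidean projection of $b=(2,0)$ onto $\square_x$.

The map $p$ is continuous, and it is injective on $\mathbb T$. Indeed, if $\|p(x)\|=\sqrt2$, then $p(x)$ is a vertex of $\square_x$. Otherwise, $b-p(x)$ is a nonzero normal to one of its edges. Either datum determines the square.

**Lemma 7.** *There are constants $R$ and $\gamma\in(0,1)$ such that each rule $g$ of the library has at most $R$ triples $(\omega_r,v_r,\ell_r)$ with the following properties.*

- *The weight $\omega_r>0$ is the square of a rational, and $v_r\in\{1,\mathrm i,1+\mathrm i,1-\mathrm i\}$.*
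- *The function $\ell_r$ is rational and affine, with $|\ell_r|\le1$ on $[-2,2]^4$.*
- *Let $x',x''\in\mathbb T$. Let $\tau_r\in[0,1]$ equal 1 when $\ell_r(p(x'),p(x''))\le-\gamma$, and 0 when $\ell_r(p(x'),p(x''))\ge\gamma$. Then $|g(x',x'')-\sum_r\omega_r\tau_rv_r^2|\le1/400$.*

*Proof.* Since $p$ is injective, the Stone–Weierstrass theorem approximates $\mathrm{Re}\,g$ and $\mathrm{Im}\,g$ uniformly by rational polynomials in $(p(x'),p(x''))$. Each such polynomial is a finite sum of univariate polynomials in rational linear forms.

Approximate each of these by a staircase with small steps, that is, a combination of indicators $\mathbf 1[\ell_r<0]$. Constant terms use $\ell_r=-1$. For $\gamma$ small, at most one $\tau_r$ per staircase is undetermined, and this costs at most one step.

Finally, each nonzero real or imaginary coefficient is a positive multiple of some $v_r^2\in\{1,-1,2\mathrm i,-2\mathrm i\}$, and squares of rationals are dense in $\mathbb R_+$. ∎

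### C.2 The instance

Fix a constant $c>0$, the square of a rational, such that $2\sqrt2\,c\,\omega_r(R+2)\le\gamma/2$ for all weights $\omega_r$. Set $\varepsilon_0=\min(1/4,\,c/2400)$.

By adding unused dials, we may assume that their number $k$ is large. Let $\Lambda=4^k$, and let $\lambda_j=\Lambda^{j-k-2}$ for $-1\le j\le k+1$. Call a quantity *negligible* if it is $2^{-\Omega(k)}$, uniformly over networks, users and frames. We write $\approx$ for equality up to a negligible error. Sums of polynomially many negligible terms are negligible.

Let $d=4k+1$, and split the coordinates as $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_{k+1}$:

- $E_0$ is a sum of $k$ planes, with coordinate embeddings $o_j:\mathbb R^2\to\mathbb R^d$.
- For $1\le j\le k$, $E_j$ is a plane, with coordinate embedding $\iota_j$.
- $E_{k+1}$ is spanned by one basis vector $e_*$.

Let $W$ be the diagonal matrix equal to $\lambda_j$ on $E_j$.

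Each user has a loss of the form
$$\mathcal L(\theta)=\frac1{2\lambda}\|\lambda U^T\theta-\beta\|^2+\frac\mu2\|\theta\|^2,$$
where $U$ has one or two columns. The queries are the columns of $\sqrt\lambda\,U$, and the answers are the entries of $\beta/\sqrt\lambda$. There are three kinds of users.

- **Anchors.** Each coordinate $i$ has $k^2$ users with $U=e_i$, $\lambda=W_{ii}/k^2$ and $\beta=0$.
- **Readers.** Each dial $j$ has one user with $U=\iota_j+\frac12o_j$, $\lambda=\lambda_{-1}$ and $\beta=-b$.
- **Switches.** Each dial $j$ has one user per triple of its rule, with $\lambda=c\,\omega_r\lambda_j$ and $U=2e_*+\iota_jv_r+(\lambda_0/\lambda)u_r$. The vector $u_r\in E_0$ and the scalar $\beta$ are defined by the identity, in $s\in\mathbb R^d$,
$$u_r^Ts-\beta=\tfrac12\big(1+\ell_r(-2o_{j'}^Ts,\,-2o_{j''}^Ts)\big).$$

Finally, $\mu=\Lambda^{-Tk}$ for an integer constant $T$ chosen below. All data are rational, with polynomially many bits. Every user has $\|U\|=O(1)$ and a negligible $\lambda$.

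### C.3 Forces and curvatures

Fix arbitrary frames, and leave out at most one user. Let $\rho$ be the resulting global model, $H$ the sum of the remaining users' reduced Hessians at $\rho$, and $s=W\rho$. For each remaining user, take $\theta,z,\zeta,f,C$ as in Lemma 1. The forces $f$ sum to 0.

**The ridge term is harmless.** The Licchavi loss is a sum of nonnegative terms, and its value at 0 is $\Lambda^{O(k)}$, whatever $\mu$ is. So each $\|z\|$ is at most $\Lambda^{O(k)}$. So is $|\theta_i|$ for an anchor of coordinate $i$, and hence so are $\|\rho\|$, each $\|\theta\|$, and each condition number $\mathrm{cond}(C)$.

The exponents do not depend on $T$. We choose $T$ so that $\mu\|\theta\|$, $\mu|\theta^Tz|$ and $\mu\,\mathrm{cond}(C)$ are all at most $\lambda_{-1}$.

**Forces.** Put $t=\lambda U^T\theta-\beta$ and $\bar t=\lambda U^T\rho-\beta$. Then $f=Ut+\mu\theta\approx Ut$ and $\bar t-t=\lambda U^Tz$.

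By Lemma 1, $f^Tz\ge\|\zeta\|_1-d\delta$. So for every $t'$ with $\|QUt'\|_\infty\le1$,
$$(t'-t)^T(\bar t-t)=\lambda\,(Ut'-f+\mu\theta)^Tz\le\lambda(d\delta+1)\approx0.\tag{2}$$

**Curvatures.** With $A=\nabla^2\mathcal L$, Lemma 1 gives
$$y^T\nabla^2\mathcal R\,y=\min_u\ u^TAu+(y-u)^TC^{-1}(y-u).$$
In particular, a reader has $\nabla^2\mathcal R\preceq A\preceq3\lambda_{-1}I$.

Now let $U$ be a single column $a$. If we replace $A$ by $\lambda aa^T$, the minimum becomes $\tau\lambda(a^Ty)^2$, where
$$\tau=\frac1{1+\lambda a^TCa}\in[0,1].$$
It is attained at $u=(I+\lambda Caa^T)^{-1}y$, and $\|u\|^2\le\mathrm{cond}(C)\|y\|^2$. Therefore
$$\tau\lambda aa^T\preceq\nabla^2\mathcal R\preceq\tau\lambda aa^T+\lambda_{-1}I.\tag{3}$$

**Lemma 8.** *Consider a user with a single column $a$. Let $M=\|Qa\|_\infty$, and let $\kappa>0$ be a constant.*

1. *Up to a negligible error, $t$ lies between $0$ and $\bar t$.*
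2. *If $M|t|\le1-\kappa$, then $t\approx\bar t$ and $\tau\approx1$.*
3. *If $M|\bar t|\ge1+\kappa$, then $\tau\approx0$.*

*Proof.* Item 1 is (2) with $t'=0$.

In item 2, we have $\|Qf\|_\infty\le1-\kappa/2$. So $\|\zeta\|_\infty$ and $\|C\|$ are $O(1)$, and both $\lambda a^Tz$ and $\lambda a^TCa$ are negligible.

In item 3, $M|t|$ is at most 1 up to a negligible error, so $\lambda|a^Tz|\ge\kappa/(2M)$. Moreover,
$$a^TCa\ge\sum_i(Qa)_i^2\zeta_i^2/\delta\ge(a^Tz)^2/(d\delta).$$
Thus $\lambda a^TCa=\Omega(1/(\lambda d))$, and $\tau$ is negligible. ∎

**Lemma 9.** *We have $\|s\|_\infty\le k^2/2$ and $W/2\preceq H\preceq k^2W$. Every anchor has $\tau\approx1$. If no anchor is left out, then*
$$s\approx-\sum_{\text{remaining readers and switches}}Ut.\tag{4}$$

*Proof.* The anchors of coordinate $i$ have $M\le1$ and share the value $\bar t=s_i/k^2$. Suppose that $|\bar t|>1/2$. By items 1 and 2 of Lemma 8, each of them has $|t|>1/4$, with the sign of $\bar t$. Their total force on coordinate $i$ is then $\Omega(k^2)$.

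The other anchors exert a negligible force on this coordinate. The $O(k)$ readers and switches each exert at most $\sqrt d$. The forces cannot balance, so $|\bar t|\le1/2$.

Lemma 8 now gives $t\approx\bar t$ and $\tau\approx1$ for all anchors. The balance of forces gives (4), and (3) gives $H\succeq W/2$.

For the upper bound, each of the $O(k)$ switches satisfies $\lambda aa^T\preceq O(1)\,W$. The readers and the error terms of (3) add at most $3N\lambda_{-1}I\preceq W$. ∎

### C.4 Tuned frames are block diagonal

**Lemma 10.** *Suppose that $W/2\preceq H\preceq k^2W$ and $\mathrm{Tilt}(Q,H)\le1/4$. After permuting its axes, $Q$ is negligibly close to an orthogonal matrix that is block diagonal along $E_0,\dots,E_{k+1}$.*

*Proof.* By the min-max principle, $H$ has exactly $\dim E_j$ eigenvalues in $I_j=[\lambda_j/2,k^2\lambda_j]$.

Let $q$ be an axis and $\nu=q^THq$. Since $\|Hq-\nu q\|\le\nu/4$, at least $3/4$ of the squared norm of $q$ lies on eigenvalues in $[\nu/2,3\nu/2]$. This interval meets exactly one $I_j$, and we call $j$ the *level* of $q$. Then $q^TWq\le2\nu\le4k^2\lambda_j$. So $q$ is negligible on every $E_{l}$ with $l>j$.

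The squared projections of all axes onto a subspace sum to its dimension. Hence at most $\dim E_0$ axes have level 0. For $j\ge1$, at most $\lfloor\frac43\dim E_j\rfloor=\dim E_j$ axes have level $j$. There are $d$ axes in total, so all these bounds are equalities.

It follows that the axes of level at most $j$ carry all but a negligible part of the squared projections onto $E_0\oplus\dots\oplus E_j$. The other axes are therefore negligible there. The diagonal blocks are then nearly orthogonal, and we take their polar factors. ∎

### C.5 Combining it all

Take an $\varepsilon_0$-tuning. By Lemmas 9 and 10, every user's frame is nearly block diagonal. Let $x_j\in\mathbb T$ be the block on $E_j$ of the frame of reader $j$. We show that $x$ solves the network. To check dial $j$, leave out reader $j$, and use the notation of C.3.

**Readers record their frames.** Consider a remaining reader $l$. The vector $\frac12o_lt'$ has norm $\|t'\|/2$, whereas the $\ell_\infty$-norm of $t'$ in any planar frame is at least $\|t'\|/\sqrt2$. Up to a factor $\approx1$, the set $\{t':\|QUt'\|_\infty\le1\}$ is therefore $\square_{x_l}$.

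In particular, $t$ is negligibly close to $\square_{x_l}$. Writing $p=p(x_l)$, the projection inequality shows that $(t-p)^T(b-p)$ is at most negligible.

By Lemma 9, $\bar t\approx b$. Applying (2) with $t'\approx p$ shows that $(p-t)^T(b-t)$ is at most negligible too. The sum of these two quantities is $\|t-p\|^2$, so $t\approx p(x_l)$.

Every switch has $M\approx2$ because of its term $2e_*$. So it has $|t|\le1/2$ up to a negligible error, and its force on $E_0$ is negligible. By (4),
$$-2o_{j'}^Ts\approx p(x_{j'}),\qquad-2o_{j''}^Ts\approx p(x_{j''}),\qquad\|\iota_j^Ts\|\le R+2.$$

**Switches evaluate the rule.** For switch $r$ of dial $j$, the term $2\lambda e_*^T\rho$ of $\bar t$ is negligible by Lemma 9. Hence
$$M\bar t\approx1+\ell_r\big(p(x_{j'}),p(x_{j''})\big)+2c\,\omega_rv_r^T\iota_j^Ts.$$
By the choice of $c$, the last term is at most $\gamma/2$ in absolute value. Lemma 8 then gives $\tau_r\approx1$ if $\ell_r\le-\gamma$, and $\tau_r\approx0$ if $\ell_r\ge\gamma$.

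By Lemma 7, the number $\hat g=\sum_r\omega_r\tau_rv_r^2$ is within $1/400$ of $g_j(x_{j'},x_{j''})$, up to a negligible error.

**Reader $j$ obeys the rule.** Let $B=c\sum_r\omega_r\tau_rv_rv_r^T$, so that $\|B\|\le1/2$. By (3) and Lemma 9,
$$\iota_j^TH/\lambda_j\approx(I+B)\,\iota_j^T+2c\sum_r\omega_r\tau_rv_r\,e_*^T.$$

Up to sign, reader $j$ has an axis $q\approx\iota_j\hat q$, where $\hat q=e^{\mathrm i\pi x_j/2}$. Thus $\iota_j^THq/\lambda_j\approx(I+B)\hat q$.

With $\nu=q^THq$, the tuning condition gives $\|\iota_j^THq-\nu\,\iota_j^Tq\|\le\varepsilon_0\nu$. Since $\varepsilon_0\le1/4$, this first implies $\nu\le3\lambda_j$. Taking the inner product with $\mathrm i\hat q$ then gives, up to a negligible error,
$$3\varepsilon_0\ge|\langle\mathrm i\hat q,B\hat q\rangle|=\frac c2\,\big|\mathrm{Im}(\hat g\,e^{-\mathrm i\pi x_j})\big|.$$

As $6\varepsilon_0/c\le1/400$, dial $j$ is satisfied up to $1/200$ plus a negligible error. This leaves room to round $x$ to rationals in polynomial time, which proves Lemma 4. ∎

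**Remark 1.** Sections C.3 to C.5 apply unchanged if nobody is left out and all users share one frame $Q$ with $\mathrm{Tilt}(Q,H)\le\varepsilon_0$. Indeed, the bound $R+2$ allows for the force of reader $j$, and that reader's Hessian is negligible relative to $\lambda_0$.

## D The asymptotic setting

### D.1 Proof of Lemma 5

Let $\bar{\mathcal R}(\rho|Q)=\mathbb E[\mathcal R(\rho|Q)-\mathcal R(0|Q)]$. By Lemma 1, the gradients are bounded and the Hessians are dominated by $\sqrt{1+|\mathcal D|}/\delta_c$, which is integrable. So $\bar{\mathcal R}$ and its first two derivatives in $\rho$ are jointly continuous, and its Hessian is positive definite.

Moreover, $\bar{\mathcal R}(t\rho|Q)/t\to\|Q\rho\|_1$ as $t\to\infty$. Hence $\rho^\infty(Q)$ exists, is unique and is continuous in $Q$. The claims on $H_\infty$ follow.

Rotate the space so that $Q=I$, and let $F=\sum_{m\le N}\nabla\mathcal R_m$. The achievable outcomes form the set $\mathcal A_N=\{\rho:\|F(\rho)\|_\infty\le1\}$, each being obtained by reporting it.

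By the uniform law of large numbers, almost surely, $F/N$ and $\nabla F/N$ converge to $\nabla\bar{\mathcal R}$ and $\nabla^2\bar{\mathcal R}$ uniformly on compact sets. On any sphere around $\rho^\infty$, the radial component of $F$ thus tends to infinity uniformly. By convexity, it is at least as large outside the sphere. So $\mathcal A_N$ shrinks to $\rho^\infty$.

**Upper bound.** Let $\rho=\rho(\theta^\dagger)$ and $x=\theta^\dagger-\rho$, and let $\rho+v\in\mathcal A_N$. We may assume $x\ne0$. By optimality, $F_i(\rho)=\mathrm{sgn}(x_i)$ whenever $x_i\ne0$. Therefore $x_i(Sv)_i\le0$ for all $i$, where
$$S=\frac1N\int_0^1\nabla F(\rho+tv)\,\mathrm dt=H_\infty+o(1),$$
uniformly in $\theta^\dagger$ and $v$.

Let $\Delta$ be the diagonal part of $H_\infty$, and let $u=S\Delta^{-1}x$. Dividing the inequalities by $\Delta_{ii}$ and summing gives $u^Tv\le0$.

Each column of $H_\infty\Delta^{-1}-I$ has norm at most $\varepsilon$. So $\|u-x\|\le(\sqrt d\,\varepsilon+o(1))\|x\|$, and
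$$\|x-v\|\ge\frac{u^T(x-v)}{\|u\|}\ge\frac{u^Tx}{\|u\|}\ge\big(\sqrt{1-d\varepsilon^2}-o(1)\big)\|x\|.$$

**Lower bound.** Let $e_i$ be an axis attaining the tilt. For $N\ge2$, the function $\sum_m\mathcal R_m(\rho)-\rho_i$ is coercive by Lemma 1. Its minimizer $\rho$ satisfies $F(\rho)=e_i$. For every $t>0$, this $\rho$ is the honest outcome for $\theta^\dagger=\rho+te_i$.

Near $\rho$, the set $\mathcal A_N$ is $\{F_i\le1\}$, whose boundary is $C^1$ with outer normal $\nabla F(\rho)e_i$. The distance from $\theta^\dagger$ to $\mathcal A_N$ is thus
$$t\cos\angle\big(e_i,\nabla F(\rho)e_i\big)+o(t).$$
Letting $t\to0$ and then $N\to\infty$ gives $\liminf_N\mathrm{Gain}_N\ge\sqrt{1+\varepsilon^2}$. ∎

### D.2 Proof of Theorem 3

Lemma 2 with $J=1$ gives a frame with $\mathrm{Tilt}(Q,H_\infty(Q))=0$. By Lemma 5, it is asymptotically $0$-strategyproof.

For hardness, take the list of datasets of C.2, and let $\alpha_0=\sqrt{1+\varepsilon_0^2}-1$. By Lemma 5, an asymptotically $\alpha_0$-strategyproof frame has $\mathrm{Tilt}(Q,H_\infty(Q))\le\varepsilon_0$. Up to a positive factor, $H_\infty(Q)$ is the matrix $H$ of Remark 1. Such a frame therefore yields a solution of the dial network, and Lemma 3 applies.

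For membership, choose a rational $\varepsilon>0$ with $(1-d\varepsilon^2)^{-1/2}\le1+\alpha$. By A.2, finding a frame of tilt at most $\varepsilon$ is in PPA. By Lemma 5, this frame is asymptotically $\alpha$-strategyproof. ∎
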